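\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ba}{\mathbf a}
\newcommand{\one}{\mathbf 1}
\newcommand{\KR}{\mathrm{KR}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\err}{err}

\title{Structure-Preserving Reduced-Order Models of Polylogarithmic Rank for Bounded Subanalytic Densities with Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transport-signature reduced-order model of Yu, Hu, Li, Tong, Yang and Shen reconstructs a probability measure as $(I-\nabla\phi)_\#\bar\rho$, with $\phi$ in a linear space of dimension $r$. It preserves mass and positivity, but a moving jump can limit the compression of the underlying optimal transport potentials to an algebraic rate. We show that the reconstruction formula itself can do far better. For every reference density on $[0,1]^d$ that is bounded above and below, there is one sequence of potentials whose first $r$ members approximate every bounded subanalytic (in particular, piecewise analytic) family of densities with Wasserstein error $C\exp(-c\,r^{1/(2d+2)})$, uniformly in the parameter. Shocks may form and merge, vacuum is allowed, and the family affects only $C$ and $c$. Subanalytic singular parts are allowed if a fixed fraction of the mass has a bounded density. This condition cannot be dropped: for two rotating point masses in dimension $d\ge2$ and the uniform reference, the best possible rate is $r^{-3/2}$ up to logarithms. The results concern best approximation. The maps are not optimal transport maps, and the coefficients need not depend continuously on the parameter.
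\end{abstract}

\section{Introduction}

A reduced-order model (ROM) describes the solutions of a parametrized partial differential equation by a few coefficients in a fixed basis. Its accuracy is limited by the best approximation that this basis permits. For linear models the limit is the Kolmogorov width of the solution family, which decays only like $r^{-1/2}$ in $L^2$ for a travelling jump \cite{OR}. This is the Kolmogorov barrier; see \cite{HPU} for a survey.

Nonlinear models can avoid the barrier. Transformed snapshots and transported subspaces converge rapidly when regular changes of variables align the discontinuities \cite{Welper,RPM}, which is difficult to arrange when shocks form or merge. Deep networks achieve stretched-exponential rates for analytic functions with point and edge singularities \cite{MOPS}. These approximations are not, by construction, probability measures.

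Models based on optimal transport do have this property. In one dimension, Ehrlacher, Lombardi, Mula and Vialard \cite{ELMV} showed that translations have rank one in transport coordinates, and proved the rate $r^{-21/10}$ for a family of Burgers solutions. Further one-dimensional width bounds appear in \cite{Antil}. Yu et al.\ \cite{YHL} proposed a model for any dimension, with the reconstruction
\begin{equation}\label{eq:model}
\widehat\rho(\mu)=\Big(I-\sum_{s=1}^r a_s(\mu)\nabla\phi_s\Big)_\#\bar\rho .
\end{equation}
Their $\phi_s$ are Kantorovich potentials of selected snapshots, and the coefficients come from a least-squares fit of the associated transport signatures. Their error bound contains the singular value $\sigma_{r+1}$ of the signature kernel, whose decay they study numerically. They name the use of a single reference and the oscillations near discontinuities as remaining difficulties. This leaves a basic question: how large must $r$ be in \eqref{eq:model} when the solutions have shocks?

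In this paper we prove that $r=O(\log^{2d+2}(1/\varepsilon))$ suffices for $W_2$ accuracy $\varepsilon$, for every bounded subanalytic family of densities on $[0,1]^d$ (Theorem~\ref{thm:main}). No condition is placed on the topology of the jump set or of the support. The exponent does not depend on the number of parameters, and the basis does not depend on the family. The theorem covers the continuity equation and the inviscid Burgers equation tested in \cite{YHL}. As far as we know, the rates previously published for models of the form \eqref{eq:model} with nonlinear shocks are algebraic and one-dimensional.

The gain comes from asking only that the map in \eqref{eq:model} have nearly the correct pushforward. It may be far from the optimal map. With this freedom, one fixed linear space of potentials reproduces all measures described by a fine curved mesh of a given size, provided that they also contain a small cube of uniformly spread mass (Theorem~\ref{thm:mesh}). The main difficulty is that the map must be a gradient. This is a real constraint. Two rotating point masses are represented exactly by two vector fields, yet with gradients and the uniform reference the optimal rate is $r^{-3/2}$ up to logarithms (Theorem~\ref{thm:barrier}).

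Like Kolmogorov widths, these results measure what the model can represent. We do not show that the coefficients can be learned efficiently.

The proofs use several known ideas. Parametrizations by logarithmically many analytic charts are due to Yomdin \cite{Yomdin}; see also \cite{BN}. Polynomial approximation of triangular transport maps was studied in \cite{ZM}. Prescribing a gradient outside a small set is the idea of Alberti's theorem \cite{Alberti}, and generating arbitrary weights from geometrically decreasing masses goes back to Knuth and Yao \cite{KY}. The new steps are to send the whole exceptional set into one prescribed small cube, and then to cancel its contribution at an additive cost in rank.

Section~\ref{sec:background} collects background material, and Section~\ref{sec:rom} describes the model. Section~\ref{sec:theory} states and proves the theorems. Examples are given in Section~\ref{sec:examples}, and limitations are discussed in Section~\ref{sec:conclusion}.

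\section{Background}\label{sec:background}

Throughout, $\Omega=[0,1]^d$, and $B_R$ is the closed ball of radius $R$ about the origin. The reference $\bar\rho$ is a probability density on $\Omega$, bounded above and below by positive constants. The letters $C,c$ denote positive constants that may change from line to line.

\subsection{Wasserstein distances and transport signatures}

For a signed measure $\nu$ of total mass zero, let $\|\nu\|_{\KR}$ be the supremum of $\int f\,d\nu$ over $1$-Lipschitz functions $f$. By Kantorovich--Rubinstein duality, probability measures on $B_R$ satisfy
\begin{equation}\label{eq:KR}
W_2^2(\rho,\rho')\le 2R\,\|\rho-\rho'\|_{\KR}.
\end{equation}
Following \cite{YHL}, the \emph{signature} of $\phi\in H^1(\Omega)$ is $\psi=(I-\mathcal L)^{1/2}\phi$, where $\mathcal L=\nabla\cdot(\bar\rho\nabla)$ has Neumann boundary conditions. Thus $\|\psi\|_{L^2}^2=\int\phi^2dx+\int|\nabla\phi|^2d\bar\rho$. Writing $\mathcal D(\phi)=(I-\nabla\phi)_\#\bar\rho$, we have
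\begin{equation}\label{eq:lip}
W_2(\mathcal D(\phi),\mathcal D(\phi'))\le\|\psi-\psi'\|_{L^2}.
\end{equation}

\subsection{Subanalytic and regular functions}

By \emph{subanalytic} we mean globally subanalytic. These are the sets obtained from graphs of polynomials, and of analytic functions restricted to compact boxes, by finitely many Boolean operations, products and projections. A function is subanalytic if its graph is. Such a function may jump, and the class is closed under minimization over a variable.

We use the preparation theorem of Parusi\'nski \cite{Par} and Lion and Rolin \cite{LR}, in its form for several functions; see \cite{CM}.

\begin{theorem}[Preparation]\label{thm:prep}
Given finitely many subanalytic functions on $\R^n\times(0,1)$, there is a finite partition of this set into subanalytic graphs and bands $\{(x,y):x\in B,\ b_-(x)<y<b_+(x)\}$ with the following property. On each band there is a subanalytic $\vartheta:B\to\R$, with $\vartheta\le b_-$ or $\vartheta\ge b_+$, such that each of the functions has the form
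\begin{equation}\label{eq:prep}
c_0(x)|y-\vartheta(x)|^{q_0}\;U\big(c_1(x)|y-\vartheta(x)|^{q_1},\dots,c_m(x)|y-\vartheta(x)|^{q_m}\big).
\end{equation}
Here the $q_j$ are rational, the $c_j$ are subanalytic, and the argument of $U$ stays in a compact set near which $U$ is analytic and does not vanish.
\end{theorem}

For $\tau\in\{1,2\}$, call a smooth map $F$ on $\Omega$ \emph{$(A,\tau)$-regular} if $|\partial^\alpha F|\le A^{|\alpha|+1}(\alpha!)^\tau$ for all $\alpha$. Such bounds are preserved by products, integration in one variable, composition, division by functions bounded below, and inversion of diffeomorphisms whose Jacobian is bounded below. The new constant depends only on $d$ and the given bounds. These are the classical majorant estimates for analytic and Gevrey functions; see \cite[Section~4]{BM}.

\subsection{Gradient Young measures}

For $\mathbf u=(u_1,\dots,u_r)$, regard $\nabla\mathbf u(x)$ as the linear map $\ba\mapsto\sum_s a_s\nabla u_s(x)$, an element of $\R^{d\times r}$. A continuous $f:\R^{d\times r}\to\R$ is \emph{quasiconvex} if $f(M)\le\int_\Omega f(M+\nabla\mathbf u)\,dx$ for all $M$ and all Lipschitz $\mathbf u$ vanishing on $\partial\Omega$. Quasiconvex functions are convex along rank-one lines \cite{Muller}.

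Call a bounded random linear map $X:\R^r\to\R^d$ \emph{admissible} if $\E f(X)\ge f(0)$ for every quasiconvex $f$. Taking $f$ linear shows that $\E X=0$.

\begin{theorem}[Kinderlehrer--Pedregal \cite{KP}; see also \cite{Muller}]\label{thm:KP}
If $X$ is admissible, there is a bounded sequence $\mathbf u^n$ in $W^{1,\infty}(\Omega;\R^r)$ such that $f(\nabla\mathbf u^n)$ converges weakly-$*$ in $L^\infty(\Omega)$ to the constant $\E f(X)$, for every continuous $f$.
\end{theorem}

\begin{lemma}\label{lem:adm}
\begin{enumerate}
\item[(i)] If $\mathbf u$ is Lipschitz and periodic with respect to a lattice, then $\nabla\mathbf u$ at a uniformly distributed point of a period cell is admissible.
\item[(ii)] If $Z$ is a bounded random vector with mean zero, then $\ba\mapsto a_1Z$ is admissible.
\item[(iii)] If $X$ is admissible and $P:\R^{r'}\to\R^r$ is linear, then $XP$ is admissible.
\item[(iv)] Let $X$ be admissible and measurable for a $\sigma$-field $\mathcal F$. If $X'$ is bounded and admissible conditionally on $\mathcal F$, then $X+X'$ is admissible.
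\item[(v)] Let $X$ be admissible, $E\subset\R^r$ bounded and $\varepsilon>0$. There are Lipschitz functions $u_1,\dots,u_r$ with $W_2\big((\sum_sa_s\nabla u_s)_\#\bar\rho,\law(X\ba)\big)\le\varepsilon$ for all $\ba\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), test the definition of quasiconvexity with $\mathbf u(nx)/n$, cut off in a boundary layer of width $1/n$, and let $n\to\infty$. Part (ii) is Jensen's inequality on a subspace of matrices of rank at most one. Parts (iii) and (iv) hold because $M\mapsto f(MP)$ and $M\mapsto f(M_0+M)$ are quasiconvex whenever $f$ is. For (v), Theorem~\ref{thm:KP} shows that $(\nabla\mathbf u^n)_\#\bar\rho\to\law(X)$ weakly and with uniformly bounded supports, hence in $W_2$. The map $M\mapsto M\ba$ is $|\ba|$-Lipschitz, so any large $n$ will do.
\end{proof}

\section{ROM based on non-optimal transport}\label{sec:rom}

Let $\rho(\mu)$, $\mu\in\mathcal M$, be probability measures on $\R^d$. For a subspace $V\subset H^1(\Omega)$, define the best-approximation error and the width of the model \eqref{eq:model} by
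\[
\err(\rho,V)=\inf_{\phi\in V}W_2(\rho,\mathcal D(\phi)),\qquad
\mathsf w_r=\inf_{\dim V\le r}\ \sup_{\mu\in\mathcal M}\err(\rho(\mu),V).
\]
As in the reconstruction of \cite{YHL}, the function $|x|^2/2-\phi$ is not required to be convex.

\subsection{The limit of optimal potentials}

By \eqref{eq:lip}, $\mathsf w_r$ is at most the Kolmogorov width of the signatures of the Kantorovich potentials $\phi(\mu)$. A standard argument shows that this bound is only algebraic, even for a very simple family.

\begin{proposition}\label{prop:OT}
Let $\bar\rho=1$ and $\rho(\mu)=\frac12+2\cdot\one_{[\mu,\mu+1/4]}(x_1)$ on $\Omega$, with $\mu\in[\frac14,\frac12]$. Every $V$ of dimension $r\ge1$ satisfies $\sup_\mu\inf_{\phi\in V}\|\nabla\phi(\mu)-\nabla\phi\|_{L^2}\ge c\,r^{-3/2}$.
\end{proposition}

\begin{proof}
The optimal map is the monotone rearrangement in $x_1$. On $[\frac18,\frac14]$, the function $\partial_1\phi(\mu)$ is affine except for one kink at $\mu/2$, where its slope jumps by $8/5$. Divide this interval into $2r$ equal parts with midpoints $\mu_i/2$. Let $\chi_j$ be the $L^2$-normalized Legendre polynomial of degree two on the $j$th part. Then $\int\partial_1\phi(\mu_i)\chi_j(x_1)\,dx=c_0r^{-3/2}\delta_{ij}$ with $c_0\neq0$. Every subspace of $\R^{2r}$ of dimension at most $r$ has distance at least $2^{-1/2}$ from some coordinate vector. Bessel's inequality gives the claim.
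\end{proof}

\subsection{Meshes and the choice of coefficients}

A \emph{$(\delta,p)$-element} is a measure $P_\#dx$, where $P:\Omega\to\R^d$ is a polynomial map of degree at most $p$ with $\operatorname{diam}P(\Omega)\le\delta$. An \emph{$(N,\delta,p)$-mesh} is a nonnegative combination of at most $N$ such elements. Elements may be curved, overlapping or degenerate; a point mass is an element.

We select the coefficients for a target measure in three steps.
\begin{enumerate}
\item Remove a small constant density on a cube, which we call the \emph{reservoir}, and approximate the rest by a mesh.
\item Use fixed portions of the reference mass to reproduce the elements with roughly the correct weights. The map on each portion is linear in the polynomial $P$. The transition regions between the portions are all sent into the reservoir.
\item Subtract what has been produced. The remainder is again, up to a small error, a reservoir plus a mesh. Repeat Step 2 on a smaller part of the reference.
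\end{enumerate}
Each repetition reduces the remaining mass by a fixed factor, so $O(\log(1/\varepsilon))$ stages suffice.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Assumptions}

The first assumption says that the family is piecewise analytic in a broad sense.

\begin{assumption}[Subanalytic family]\label{as:sub}
The set $\mathcal M\subset\R^k$ is subanalytic, and the probability measures $\rho(\mu)$ have the form
\[
\rho(\mu)=f(\mu,\cdot)\,dx+G(\mu,\cdot)_\#\big(g(\mu,\cdot)\,dx\big),
\]
where $f,g:\mathcal M\times\Omega\to[0,\infty)$ and $G:\mathcal M\times\Omega\to\R^d$ are bounded and subanalytic.
\end{assumption}

The second term allows atoms, mass on surfaces and unbounded densities. The next assumption prevents it from carrying all of the mass.

\begin{assumption}[No total concentration]\label{as:mass}
$\inf_{\mu\in\mathcal M}\int_\Omega f(\mu,x)\,dx>0$.
\end{assumption}

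Every bounded subanalytic family of probability densities on $\Omega$ satisfies both assumptions, with $g=0$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
There are Lipschitz potentials $\phi_1,\phi_2,\dots$ with orthonormal signatures, depending only on $d$ and $\bar\rho$, with the following property. For every family satisfying Assumptions~\ref{as:sub} and~\ref{as:mass} there are $C,c>0$ such that, for all $r\ge1$ and $\mu\in\mathcal M$, some $\ba(\mu)\in\R^r$ with $|\ba(\mu)|\le C$ satisfies
\[
W_2\Big(\rho(\mu),\ \Big(I-\sum_{s=1}^ra_s(\mu)\nabla\phi_s\Big)_\#\bar\rho\Big)\le C\exp\big(-c\,r^{1/(2d+2)}\big).
\]
\end{theorem}

We deduce this from a statement that involves no parameters and no analyticity.

\begin{theorem}[One linear space for all meshes]\label{thm:mesh}
Let $R\ge1$, $\ell>0$ and $\kappa\in(0,1)$. There are $\delta\in(0,1]$ and $C$, depending only on $d,R,\ell,\kappa$, such that for all integers $N\ge1$ and $p\ge L\ge2$ there is a space $V$ of Lipschitz functions with
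\[
\dim V\le CL\,(N+L^{d+1})\,p^d,\qquad \err(\rho,V)\le C2^{-L/2}.
\]
The error bound holds for every probability measure $\rho$ on $B_R$ that is the sum of an $(N,\delta,p)$-mesh and a uniform measure of mass $\kappa$ on an axis-parallel cube of side $8\ell$.
\end{theorem}

A mesh has about $Np^d$ degrees of freedom. For $N\ge L^{d+1}$, replacing it by a fixed linear space therefore costs only one logarithm of the accuracy.

The proof has three ingredients: approximation by meshes, a gradient whose exceptional values lie in a small ball, and the construction of one stage. We treat them in turn.

\paragraph{$\bullet$ Approximation by meshes.}
Call a smooth function $v$ on $\Omega$ \emph{$A$-tame} if
\[
|\partial^\alpha v|\le A^{|\alpha|+1}\alpha!\,\inf_\Omega|v|\qquad\text{for all }\alpha .
\]
A tame function either vanishes identically or is comparable to a nonzero constant. Products of tame functions, sums of nonnegative ones and fixed real powers of positive ones are tame. Bounded tame functions are regular with $\tau=1$. If $(v_1,\dots,v_m)$ has tame components and takes values in a compact set near which $U$ is analytic and nonvanishing, then $U(v_1,\dots,v_m)$ is tame. In each case the new constant depends only on the previous constants and the operation.

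\begin{lemma}[Charts]\label{lem:charts}
Let $f_1,\dots,f_m$ be subanalytic on $\R^k\times\R^d$. There is $A$ such that, for every $\mu\in\R^k$ and every integer $L\ge2$, there are at most $AL^d$ injective $(A,1)$-regular maps $F:\Omega\to\Omega$ with the following properties. Their images overlap in null sets and cover $\Omega$ up to measure $d\,2^{1-L}$. The Jacobian $\det DF$ is nonzero and $A$-tame, and each $f_i(\mu,F(\cdot))$ is $A$-tame.
\end{lemma}

\begin{proof}
We use induction on $d$; the case $d=0$ is trivial. Apply Theorem~\ref{thm:prep} with $y=x_d$ and base variable $(\mu,x_1,\dots,x_{d-1})$. For every band, collect the functions
\[
\one_B,\quad b_\pm,\quad b_+-b_-,\quad |b_\pm-\vartheta|,\quad c_j,
\]
extended by zero outside $B$. Apply the induction hypothesis to this finite collection, and let $F'$ be one of the resulting charts. Each $\one_B$ is constant on its image, so a fixed set of bands lies above it. These bands fill every fiber up to finitely many points.

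Divide $[2^{-L},1-2^{-L}]$ into the $L$ intervals $[2^{-j-1},2^{-j}]$, $1\le j<L$, and $[\frac12,1-2^{-L}]$. An affine parametrization $t(\xi_d)$ of any of them by $[0,1]$ is $2$-tame. For a band with $\vartheta\le b_-$, set
\[
F(\xi',\xi_d)=\big(F'(\xi'),\ b_-+t(\xi_d)(b_+-b_-)\big),
\]
with $b_\pm$ evaluated at $(\mu,F'(\xi'))$. This map is injective and regular, and its Jacobian $t'\,(b_+-b_-)\det DF'$ is nonzero and tame. Along $F$, the function $y-\vartheta=(b_--\vartheta)+t(b_+-b_-)$ is positive and is a sum of nonnegative tame functions. Hence every expression \eqref{eq:prep} is tame. If $\vartheta\ge b_+$, use $y=b_+-t(b_+-b_-)$ instead.

No constant depends on $\mu$ or $L$. The number of charts grows by a factor of at most $CL$, and a fraction $2^{1-L}$ of each fiber is omitted.
\end{proof}

\begin{lemma}[Polynomial elements]\label{lem:poly}
Let $F:\Omega\to\R^d$ and $w:\Omega\to[1/A,\infty)$ be $(A,\tau)$-regular, and let $\pi=F_\#(w\,dx)$. For $\delta\in(0,1]$ and $L\ge2$ there is a $(CL^{(\tau-1)d},\delta,L)$-mesh $\widetilde\pi$, supported within distance $1$ of $F(\Omega)$, that has the same mass and first moment as $\pi$ and satisfies
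\[
\|\pi-\widetilde\pi\|_{\KR}\le2^{-L}\pi(\R^d).
\]
Here $C$ depends only on $d,A,\delta$.
\end{lemma}

\begin{proof}
Let $w_j$ be the integral of $w$ over its last $d-j$ variables. The Knothe--Rosenblatt map
\[
S_j(x)=\frac{\int_0^{x_j}w_j(x_1,\dots,x_{j-1},t)\,dt}{w_{j-1}(x_1,\dots,x_{j-1})},\qquad 1\le j\le d,
\]
is a regular diffeomorphism of $\Omega$ with Jacobian $w/w_0$. Thus $\Phi=F\circ S^{-1}$ is $(A',\tau)$-regular with $A'=A'(d,A)$, and $\pi=w_0\,\Phi_\#dx$.

Divide $\Omega$ into $n^d$ equal cubes, with $n=\lceil C'L^{\tau-1}\rceil$. On each cube, $\Phi$ differs from its Taylor polynomial of degree $L$ by at most $A'\big(dA'(L+1)^{\tau-1}/n\big)^{L+1}$. For large $C'$ this is at most $\delta2^{-L-1}$, and the image of the cube under $\Phi$ has diameter at most $\delta/2$. Add a constant to each polynomial so that it has the same average as $\Phi$ on its cube. The error is then at most $\delta2^{-L}\le\delta/4$. Rescaling each cube to $\Omega$ gives the required elements, with weights $w_0n^{-d}$.
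\end{proof}

\paragraph{$\bullet$ The gradient constraint.}
We next construct a gradient that equals $y+w$ on most of the domain, where $y$ is fixed and $w$ is a free coefficient. On the rest of the domain it must be small, however large $y$ is. An ordinary cutoff does not achieve this. We use flat lenses stacked in the direction of $y$.

\begin{lemma}[Lenses]\label{lem:lens}
Let $R,\ell>0$ and $\theta\in(0,1)$. There is $C_0$ such that for every $y\in B_R$ there are an admissible $H:\R\times\R^d\to\R^d$ and an event $\mathcal W$ of probability $1-\theta$ satisfying, for all $w\in\R^d$,
\begin{align*}
(1-\theta)y+H(1,w)&=y+w&&\text{on }\mathcal W,\\
|(1-\theta)y+H(1,w)|&\le\ell+C_0|w|&&\text{off }\mathcal W.
\end{align*}
\end{lemma}

\begin{proof}
Choose orthonormal coordinates $x=(x',x_d)$ with $y=|y|e_d$. Take a smooth partition of unity on $\R^{d-1}$ formed by the integer translates of a nonnegative bump supported in $[-\frac34,\frac34]^{d-1}$. Group the translates into $n=2^{d-1}$ classes according to the parity of their centers, and let $h_0,\dots,h_{n-1}$ be the sums over the classes. The $h_j$ are periodic, $\sum_jh_j=1$, and the bumps within one class have disjoint supports. After dilating $x'$, we may assume that $\sum_j|\nabla h_j|\le\ell/R$. For $d=1$, take $n=1$ and $h_0=1$.

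Extend the index by $h_{j+n}=h_j$, and choose $\varsigma>0$ with $n\varsigma/(1+n\varsigma)=\theta$. Define $b_j(x')$, $j\in\mathbb Z$, by $b_0=0$ and $b_{j+1}=b_j+h_j+\varsigma$. Then $b_{j+n}=b_j+1+n\varsigma$ and $|\nabla b_j|\le\ell/R$. Set
\[
v(x)=\begin{cases}
x_d-j\varsigma,& b_j\le x_d\le b_j+h_j\quad\text{(layer $j$)},\\
b_j+h_j-j\varsigma,& b_j+h_j<x_d<b_{j+1}\quad\text{(gap $j$)}.
\end{cases}
\]
This function is Lipschitz, and $v-(1-\theta)x_d$ is periodic. Almost everywhere, $\nabla v=e_d$ in the layers and $|\nabla v|\le\ell/R$ in the gaps. The gaps have volume fraction $\theta$.

A \emph{lens} is the part of layer $j$ above the support of one bump of $h_j$. The lenses fill the layers up to a null set. They are compact and pairwise disjoint, and there are finitely many modulo the period lattice. We can therefore choose, periodically in the lens $Q$, points $x_Q\in Q$ and smooth cutoffs $\chi_Q$ with disjoint supports and $\chi_Q=1$ near $Q$. The field $\Theta(x)=\sum_Q\chi_Q(x)(x-x_Q)$ is smooth and periodic, and $D\Theta=I$ on every lens. Let
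\[
H(s,w)=\nabla\big[s|y|\big(v-(1-\theta)x_d\big)+w\cdot\Theta\big],
\]
evaluated at a uniform point of a period cell, and let $\mathcal W$ be the event that this point lies in a lens. Then $H$ is admissible by Lemma~\ref{lem:adm}(i). Both assertions hold with $C_0=\|D\Theta\|_\infty$, which does not depend on $y$.
\end{proof}

\paragraph{$\bullet$ One stage.}
Let $K$ be the probability density on $[-\ell,\ell]^d$ proportional to $\prod_j\exp(-1/(1-x_j^2/\ell^2))$. It is even, and it satisfies $|\partial^\alpha K|\le C^{|\alpha|+1}(\alpha!)^2$ on $\R^d$.

\begin{lemma}\label{lem:stage}
Let $R\ge1$, $\ell>0$ and $\theta\in(0,1)$. There are $\delta\in(0,1]$, $\gamma\ge1-\theta$ and $C$ with the following property. For all $\bar x\in B_R$ and $N,p\ge1$, there are an admissible $X$ on a space of dimension at most $CNp^d$ and a bounded subset $E$ of that space such that, whenever $\sigma=\sum_im_i\nu_i$ is an $(N,\delta,p)$-mesh on $B_R$ with mass one and mean $\bar x$, some $\ba\in E$ satisfies
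\begin{equation}\label{eq:stage}
\law(\gamma\bar x+X\ba)=\sum_im_i'\nu_i+\theta\,\lambda*K,\qquad 0\le m_i'\le\gamma m_i ,
\end{equation}
where $\lambda$ is a probability measure on $B_{2\ell}$.
\end{lemma}

\begin{proof}
Take $C_0$ from Lemma~\ref{lem:lens} with radius $R+1$, and set
\[
\delta=\min\Big\{\frac13,\frac{\ell}{5C_0}\Big\},\qquad \eta=\frac{\delta}{3R},\qquad \gamma=(1-\theta)(1+\eta).
\]
Fix a $\delta$-net $y_1,\dots,y_M\in B_R$ of $B_R$ and an integer $Q\ge2M/\eta$. Call a probability vector $q\in(Q^{-1}\mathbb Z)^M$ a \emph{pattern} if the vector $e_q=(1+\eta)\bar x-\sum_lq_ly_l$ has length at most $3\delta$. There are at most $(Q+1)^M$ patterns.

\emph{The random map.} Fix a pattern $q$ and put $y_l'=y_l+e_q\in B_{R+1}$. Create $n=QN$ slots, of which exactly $q_ln$ have type $l$. The coefficients are $\ba=(s,w_1,\dots,w_n)$, where $s\in\R$ and each $w_j:\Omega\to\R^d$ is a polynomial of degree at most $p$. Draw independently a uniform slot $\iota$, a uniform point $\xi\in\Omega$, a vector $Z$ with density $K$, and the pairs $(H_l,\mathcal W_l)$ given by Lemma~\ref{lem:lens} for the points $y'_l$. With $l$ the type of $\iota$, define
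\[
X_q\ba=s\big((1-\theta)y_l'-\gamma\bar x\big)+H_l\big(s,w_\iota(\xi)\big)+s\,\one_{\mathcal W_l^c}Z .
\]
The first term has mean zero by the choice of $e_q$, so it is admissible by Lemma~\ref{lem:adm}(ii). The second is admissible given $(\iota,\xi)$, by (iii). The third is admissible given all variables except $Z$, by (ii). Hence $X_q$ is admissible by (iv).

Let $X$ be the sum of independent maps $X_q$ over all patterns, each acting on its own coefficients. It is admissible by (iii) and (iv), and its domain has dimension at most $CNp^d$. We will set the coefficients of all patterns but one to zero.

\emph{The pattern for $\sigma$.} Write $\nu_i=(P_i)_\#dx$. Give each element a type $l$ with $|P_i-y_l|\le2\delta$ on $\Omega$, and let $\bar m_l$ be the total weight of type $l$. The largest multiple of $1/Q$ not exceeding $((1+\eta)\bar m_l-1/Q)_+$ is at least $(1+\eta)\bar m_l-2/Q$. These multiples sum to at least $1+\eta-2M/Q\ge1$. Hence there is a probability vector $q\in(Q^{-1}\mathbb Z)^M$ with
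\begin{equation}\label{eq:q}
q_l\le\big((1+\eta)\bar m_l-1/Q\big)_+\qquad\text{for all }l.
\end{equation}
In particular $\sum_l|q_l-\bar m_l|\le2\eta$. Since $|\bar x-\sum_l\bar m_ly_l|\le2\delta$, we get $|e_q|\le\eta R+2\delta+2\eta R=3\delta$. So $q$ is a pattern.

\emph{The coefficients for $\sigma$.} Allow element $i$ at most $\lfloor(1+\eta)m_in\rfloor$ slots. The allowances of type $l$ sum to at least $((1+\eta)\bar m_ln-N)_+$, which is at least $q_ln$ by \eqref{eq:q}. We can therefore assign every slot $j$ to an element $i(j)$ of its own type $l$ without exceeding any allowance. Take $s=1$ and $w_j=P_{i(j)}-y_l'$. Then $|w_j|\le5\delta$ on $\Omega$, so the coefficients lie in a bounded set that does not depend on $\sigma$.

Given $(\iota,\xi)$, the event $\mathcal W_l$ has probability $1-\theta$, and on it $\gamma\bar x+X_q\ba=P_{i(\iota)}(\xi)$. This contributes $\sum_im_i'\nu_i$ with
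\[
m_i'=(1-\theta)\,\#\{j:i(j)=i\}/n\le\gamma m_i .
\]
Off $\mathcal W_l$, the value is $Y+Z$, where $Y$ is determined by the variables other than $Z$ and $|Y|\le\ell+5C_0\delta\le2\ell$. This contributes $\theta\,\lambda*K$.
\end{proof}

\paragraph{$\bullet$ Combining the stages.}
The unwanted term $\theta\,\lambda*K$ is small, smooth and supported in the reservoir, so later stages can compensate for it. The factor $\gamma$ in \eqref{eq:stage} makes every remainder have mean exactly zero. For this reason the spaces used at later stages do not depend on earlier choices, and the dimensions of the stages add.

\begin{proof}[Proof of Theorem~\ref{thm:mesh}]
We may assume that $B_R$ contains a cube of side $8\ell$. Let $\beta$ be the uniform probability measure on $[-3\ell,3\ell]^d$, and put
\[
\kappa_1=(3/4)^d\kappa,\qquad C_1=(6\ell)^d\|K\|_\infty\ge1,\qquad \theta=\kappa_1/(2C_1).
\]
For every probability measure $\lambda$ on $B_{2\ell}$ we have $\theta\,\lambda*K\le\kappa_1\beta/2$. Take $\delta,\gamma$ from Lemma~\ref{lem:stage} with radius $2R$, and set $t=(1-\kappa_1)/\gamma$. Since $\gamma\ge1-\theta>1-\kappa_1$, we have $0<t<1$.

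\emph{Centering.} Given $\rho$, choose $z$ within distance $\ell$ of the center of its cube in each coordinate, so that $\int x\,d\rho-z\in\ell\mathbb Z^d$. The part of that cube outside $z+[-3\ell,3\ell]^d$ is a union of boundedly many boxes of diameter at most $\delta$, and the uniform law on such a box is an element. The translate of $\rho$ by $-z$ is therefore
\[
\rho_0=\kappa_1\beta+(1-\kappa_1)\sigma_0,
\]
where $\sigma_0$ is an $(N+C,\delta,p)$-mesh of mass one on $B_{2R}$. Its mean $\bar x_0$ satisfies $(1-\kappa_1)\bar x_0\in\ell\mathbb Z^d$, so it takes at most $C$ values. It suffices to construct a space for each value and to add these spaces. Fix $\bar x_0$, and put $\bar x_j=0$ for $j\ge1$.

\emph{Iteration.} Let $J\le CL$ be an integer with $(1-t)^J\le2^{-L}$. For $j<J$, let $X_j$ be the map of Lemma~\ref{lem:stage} for the mean $\bar x_j$, the degree $p$ and $N'=C(N+L^{d+1})$ elements. These maps do not depend on $\rho$.

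Suppose that $\rho_j=\kappa_1\beta+(1-\kappa_1)\sigma_j$, where $\sigma_j=\sum_im_i\nu_i$ is an $(N',\delta,p)$-mesh on $B_{2R}$ with mass one and mean $\bar x_j$. Let $\rho_j'=\law(\gamma\bar x_j+X_j\ba_j)$ be given by \eqref{eq:stage}. Since $t\gamma=1-\kappa_1$,
\begin{equation}\label{eq:remainder}
\rho_j-t\rho_j'=(1-t)\kappa_1\beta+\pi_j+t\sum_i(\gamma m_i-m_i')\nu_i,
\qquad \pi_j:=t(\kappa_1\beta-\theta\,\lambda*K).
\end{equation}
This measure has mass $1-t$. Because $\E X_j=0$, its first moment is $(1-\kappa_1)\bar x_j-t\gamma\bar x_j=0$.

The measure $\pi_j$ lies between $t\kappa_1\beta/2$ and $t\kappa_1\beta$, and $\lambda*K$ obeys the same derivative bounds as $K$. So Lemma~\ref{lem:poly} applies to $\pi_j$, with $\tau=2$, an affine $F$, and a constant $A$ independent of $j$ and $\rho$. It gives a $(CL^d,\delta,L)$-mesh $\widetilde\pi_j$ on $B_{2R}$. Replace $\pi_j$ by $\widetilde\pi_j$ in \eqref{eq:remainder}, divide by $1-t$, and call the result $\rho_{j+1}$. Then $\rho_{j+1}=\kappa_1\beta+(1-\kappa_1)\sigma_{j+1}$, where $\sigma_{j+1}$ is a mesh with mass one and mean zero. Each stage adds at most $CL^d$ elements, so the count stays below $N'$ if the constant in $N'$ is large enough. Moreover,
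\[
\rho_j=t\rho_j'+(1-t)\rho_{j+1}+(\pi_j-\widetilde\pi_j),\qquad\|\pi_j-\widetilde\pi_j\|_{\KR}\le t\,2^{-L}.
\]
Summing these identities with weights $(1-t)^j$ gives
\begin{equation}\label{eq:sum}
\|\rho_0-\rho^*\|_{\KR}\le(1+2R)2^{-L},\qquad
\rho^*:=\sum_{j<J}t(1-t)^j\rho_j'+(1-t)^J\delta_0 ,
\end{equation}
where $\delta_0$ is the point mass at the origin.

\emph{The potentials.} Take the $X_j$ independent, and let $\Gamma$ be an independent index with $\mathbb P(\Gamma=j)=t(1-t)^j$ for $j\ge0$. Define
\[
X(s,\ba_0,\dots,\ba_{J-1})=s\gamma\bar x_0\,(\one_{\Gamma=0}-t)+\sum_{j<J}\one_{\Gamma=j}\,X_j\ba_j .
\]
This map is admissible by Lemma~\ref{lem:adm}(ii)--(iv), and its domain has dimension at most $CLN'p^d$. For $s=1$ and the $\ba_j$ chosen above, $t\gamma\bar x_0+X\ba$ has law $\rho^*$. These coefficient vectors lie in a bounded set independent of $\rho$. Take the functions $u_i$ of Lemma~\ref{lem:adm}(v) for this set, with $\varepsilon=2^{-L}$. Let $V$ be spanned by the $u_i$, the coordinate functions and $|x|^2/2$. The potential
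\[
\phi=|x|^2/2-(z+t\gamma\bar x_0)\cdot x-\sum_ia_iu_i
\]
belongs to $V$, and $\mathcal D(\phi)$ is within $2^{-L}$ of the translate of $\rho^*$ by $z$. The theorem follows from \eqref{eq:sum} and \eqref{eq:KR}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Extend $f,g,G$ by zero outside $\mathcal M\times\Omega$.

\emph{Finding a reservoir.} Apply Lemma~\ref{lem:charts} to $f$, with a fixed $L$ so large that the omitted set carries at most half of the mass of $f(\mu,\cdot)$. By Assumption~\ref{as:mass}, for every $\mu$ some chart satisfies $\int f(\mu,F)\,|\det DF|\,d\xi\ge c$. Both factors are bounded and tame, so both are bounded below on $\Omega$, uniformly in $\mu$. The first and second derivatives of $F$ are bounded. By the inverse function theorem, $F(\Omega)$ contains a ball of fixed radius.

Hence there are $\ell,\kappa\in\{\frac12,\frac13,\dots\}$, independent of $\mu$, such that $f(\mu,\cdot)\ge\kappa(8\ell)^{-d}$ on some cube $Q_z=z+[-4\ell,4\ell]^d\subset\Omega$. Fix also an integer $R\ge1+\sqrt d+\sup|G|$, and let $\delta$ be given by Theorem~\ref{thm:mesh}.

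\emph{Meshing the rest.} Apply Lemma~\ref{lem:charts}, with parameter $(\mu,z)$, to $f_1=f-\kappa(8\ell)^{-d}\one_{Q_z}$, to $g$ and to the components of $G$. Each chart contributes the two measures
\[
F_\#\big((f_1\circ F)|\det DF|\,d\xi\big),\qquad (G\circ F)_\#\big((g\circ F)|\det DF|\,d\xi\big).
\]
The maps are regular with $\tau=1$, and the weights are tame. After dividing each nonzero weight by its infimum, Lemma~\ref{lem:poly} replaces each of these measures by at most $C$ elements of degree $L$. The omitted set carries mass at most $C2^{-L}$, which we replace by a point mass at the origin.

We obtain a probability measure on $B_R$ within $C2^{-L}$ of $\rho(\mu)$ in $\|\cdot\|_{\KR}$. It is the sum of the reservoir and a $(CL^d,\delta,L)$-mesh. Let $V_L$ be the space of Theorem~\ref{thm:mesh} for $N=L^{d+1}$ and $p=L$. By \eqref{eq:KR}, for all large $L$,
\begin{equation}\label{eq:VL}
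\dim V_L\le CL^{2d+2},\qquad\sup_\mu\err(\rho(\mu),V_L)\le C2^{-L/2}.
\end{equation}

\emph{One basis for all families.} The space $V_L$ depends on the family only through $(R,\ell,\kappa)$, which ranges over a countable set. For each triple, list bases of $V_2,V_4,V_8,\dots$ in this order. Add the monomials as one more list. Merge the lists by placing the $n$th member of the $i$th list at position $2^{i-1}(2n-1)$. Subtract from each function its mean, and orthonormalize the signatures, discarding dependent functions. This defines $\phi_1,\phi_2,\dots$.

For a given triple and large $r$, the span of $\phi_1,\dots,\phi_r$ contains $V_L$, up to additive constants, for some $L\ge c\,r^{1/(2d+2)}$. So \eqref{eq:VL} gives the error bound. For the remaining values of $r$, take $\ba=0$ and enlarge $C$. Finally, the error bound controls the second moment of $\mathcal D(\phi)$, and hence $\int|\nabla\phi|^2d\bar\rho$. Poincar\'e's inequality gives $|\ba(\mu)|=\|\psi\|_{L^2}\le C$.
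\end{proof}

\begin{remark}[Rounding and oscillations]
By \eqref{eq:lip}, perturbing $\ba(\mu)$ by $\varepsilon$ in the Euclidean norm changes the output by at most $\varepsilon$ in $W_2$. Suppose also that the output is deposited on a grid of spacing $h$ with multilinear weights. Each nodal density is the integral of a $Ch^{-d-1}$-Lipschitz function. Under the assumptions of Theorem~\ref{thm:main}, rank $O(\log^{2d+2}(1/(h\varepsilon)))$ therefore reproduces all deposited values of $\rho(\mu)$ to within $\varepsilon$, including those next to a shock.
\end{remark}

\subsection{A barrier for concentrated measures}

We now show that Assumption~\ref{as:mass} cannot be removed. Let $d\ge2$ and
\begin{equation}\label{eq:atoms}
\rho(\mu)=\tfrac12\big(\delta_{e(\mu)}+\delta_{-e(\mu)}\big),\qquad e(\mu)=(\cos\mu,\sin\mu,0,\dots,0),\quad\mu\in[0,\pi].
\end{equation}
This family is a standard example in the stability theory of optimal maps \cite{MDC}. It is the pushforward of $dx$ by $G(\mu,x)=\operatorname{sign}(x_1-\frac12)\,e(\mu)$. It therefore satisfies Assumption~\ref{as:sub}, and it has rank two if arbitrary vector fields are allowed.

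\begin{theorem}\label{thm:barrier}
For the family \eqref{eq:atoms} with $d\ge2$ and $\bar\rho=1$,
\[
c\,(r\log r)^{-3/2}\le\mathsf w_r\le C\,(r/\log r)^{-3/2}\qquad(r\ge2),
\]
where $c$ and $C$ depend only on $d$.
\end{theorem}

A gradient with the two values $\pm e$ can jump only across hyperplanes normal to $e$ \cite{BJ}. The lower bound is a quantitative use of this fact: the fine-scale parts of potentials for different directions are nearly orthogonal.

\begin{proof}
\emph{Lower bound.} Suppose that $\mathsf w_r<\varepsilon$, with $\varepsilon$ small, and put $h=\varepsilon^{2/3}$. Writing $u=|x|^2/2-\phi$, we obtain a space of dimension at most $r+1$ that contains, for each $\mu$, a function $u$ with $W_2((\nabla u)_\#dx,\rho(\mu))\le\varepsilon$.

Let $e=e(\mu)$, and choose $\chi(x)=\pm1$ so that $\chi e$ is an atom nearest to $\nabla u$. Then $\|\nabla u-\chi e\|_{L^2}\le\varepsilon$. Mass sent to the other atom travels a distance of at least one, so each sign of $\chi$ occupies volume at least $\frac12-\varepsilon^2$. Let $\Omega'$ be the concentric cube of volume $7/8$. Each sign occupies volume at least $1/4$ in $\Omega'$.

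Put $b=\frac13\operatorname{dist}(\Omega',\partial\Omega)$, and let $D_j=\{x:\operatorname{dist}(x,\Omega')\le jb\}$ for $j=1,2$. Let $\mathcal A$ denote averaging over balls of radius $h\le b$. On $D_2$ define
\[
v=u-\mathcal Au,\qquad w=\chi-\mathcal A\chi .
\]
Then $|w(x)|$ is twice the fraction of the ball about $x$ on which $\chi\ne\chi(x)$. Two such balls whose centers are at most $h$ apart share at least a fraction $2^{-d}$ of their volume. Hence
\begin{equation}\label{eq:key}
|\chi(x)-\chi(y)|\le2^d\big(|w(x)|+|w(y)|\big)\qquad\text{for }x,y\in D_2,\ |x-y|\le h .
\end{equation}
For $x,y\in\Omega'$, divide the segment from $x$ to $y$ into $n=\lceil\sqrt d/h\rceil$ equal steps. By \eqref{eq:key},
\[
\one_{\chi(x)\ne\chi(y)}\le C\sum_{j=0}^nw\big(x+j(y-x)/n\big)^2 .
\]
Integrating in the variables $x$ and $y-x$ gives $\int_{\Omega'}w^2\ge ch$.

Define the weights
\[
\Lambda=b^{-1}\log(1/h),\qquad\omega(x)=\exp\big(-\Lambda\operatorname{dist}(x,\Omega')\big),\qquad\zeta=(\omega-h)_+ .
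\]
Then $\zeta$ is supported in $D_1$, $|\nabla\zeta|\le\Lambda\omega$, and $\omega$ changes by a factor of at most two over distances $h$. Set $m^2=\int\zeta w^2$. We have $m^2\ge ch$, and therefore $\varepsilon\le Chm$ and $\int_{D_2}\omega w^2\le m^2+4h\le Cm^2$. It follows that
\begin{equation}\label{eq:v1}
\|\nabla v-we\|_{L^2(D_1)}\le2\varepsilon\le Chm,\qquad\int_{D_1}\omega|\nabla v|^2\le Cm^2 .
\end{equation}
For almost every $x\in D_1$,
\[
v(x)=-\frac1{|B_h|}\int_{B_h}\int_0^1y\cdot\big(\nabla u(x+sy)-\chi(x)e\big)\,ds\,dy .
\]
By \eqref{eq:key}, the vector in parentheses has length at most
\[
|\nabla u-\chi e|(x+sy)+2^d\big(|w(x)|+|w(x+sy)|\big).
\]
Squaring and integrating against $\omega$ gives
\begin{equation}\label{eq:v2}
\int_{D_1}\omega v^2\le Ch^2m^2 .
\end{equation}

Now take $M=\lfloor1/(\Lambda h)\rfloor$ angles $\mu_i=i/M$, with corresponding $v_i,w_i,m_i$. Integration by parts gives
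\[
\int\zeta\,(\partial_1v_i\,\partial_2v_j-\partial_2v_i\,\partial_1v_j)=-\int v_i\,(\partial_1\zeta\,\partial_2v_j-\partial_2\zeta\,\partial_1v_j).
\]
By \eqref{eq:v1} and \eqref{eq:v2}, the right side is $O(\Lambda h\,m_im_j)$. By \eqref{eq:v1}, the left side equals $\sin(\mu_j-\mu_i)\int\zeta w_iw_j+O(h\,m_im_j)$. So $|\int\zeta w_iw_j|\le Cm_im_j/|i-j|$ for $i\ne j$. Using \eqref{eq:v1} once more, the Gram matrix $\mathsf G_{ij}=(m_im_j)^{-1}\int\zeta\,\nabla v_i\cdot\nabla v_j$ satisfies
\[
\mathsf G_{ii}=1+O(h),\qquad|\mathsf G_{ij}|\le C/|i-j|\quad(i\ne j).
\]
Since $v$ depends linearly on $u$,
\[
r+1\ge\operatorname{rank}\mathsf G\ge\frac{(\operatorname{tr}\mathsf G)^2}{\sum_{i,j}\mathsf G_{ij}^2}\ge cM\ge\frac{c\,\varepsilon^{-2/3}}{\log(1/\varepsilon)} .
\]
This fails for $\varepsilon=c_1(r\log r)^{-3/2}$ if $c_1$ is small enough, which proves the lower bound.

\emph{Upper bound.} Let $h$ be small and $n=\lceil2\log_2(1/h)\rceil$. Place the origin at the center of $\Omega$. Given $\mu$, choose $j\in\mathbb Z$ such that $s=\mu-jh$ satisfies $|s|\le h/2$. Rotate the first two coordinates by the angle $jh$, so that $e=(\cos s,\sin s,0,\dots,0)$. Define
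\[
u(x)=\begin{cases}\operatorname{sign}(x_1)\,e\cdot x,&|x_1|\ge h|x_2|,\\ |x_2|\,v(x_1/x_2),&|x_1|<h|x_2|,\end{cases}
\]
where $v$ is continuous on $[-h,h]$ and $v(\pm h)=h\cos s\pm\sin s$. Then $u$ is continuous and even.

Divide $[-h,h]$ into fixed intervals of lengths $h,h/2,\dots,h2^{1-n}$ and one last interval of length $h2^{1-n}$. Let $v$ be affine on each of them. Choosing signs greedily, we can obtain the required total increment $2\sin s$ with slopes $\pm1$ on the first $n$ intervals and a slope in $[-1,1]$ on the last. Then $|v|\le4h$.

The distance from $\nabla u$ to $\{\pm e\}$ vanishes outside the wedge $|x_1|<h|x_2|$, which has volume $O(h)$. Inside the wedge it is $O(h)$, except on a set of volume $O(h2^{-n})$, where it is bounded. Since $\nabla u$ is odd, a nearest atom can be selected as an odd function of $x$, and then each atom receives half of the mass. Hence $W_2^2((\nabla u)_\#dx,\rho(\mu))\le Ch^3$.

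For fixed $j$, the function $u$ is linear in $\cos s$, $\sin s$ and the $n$ interior nodal values of $v$. There are $O(1/h)$ values of $j$. Rank $Ch^{-1}\log(1/h)$ therefore gives error $Ch^{3/2}$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Continuity equation}

Let the velocity field be periodic in space and jointly analytic in space, time and the parameters, with time and parameters in a compact box. Let the initial density be bounded and subanalytic on $\Omega$, and extend it periodically. The inverse flow $Y_\mu$ is analytic in $(\mu,x)$, so the solution $\rho_0(Y_\mu(x))\det DY_\mu(x)$ is bounded and subanalytic on $\mathcal M\times\Omega$. Theorem~\ref{thm:main} applies. This includes the two-dimensional equation tested in \cite{YHL}.

\subsection{Burgers equation}

Consider $\partial_t\rho+\partial_x(\rho^2/2)=0$ on the periodic unit interval. Let the initial probability density be jointly analytic in $x\in[0,1]$ and in parameters from a compact box, as for the smoothed top-hat data of \cite{YHL}. The primitive $U_0$ of its periodic extension is subanalytic on bounded intervals, jointly with the parameters. By the Lax--Oleinik formula, the entropy solution is $(x-y^*)/t$, where $y^*$ is the least minimizer of
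\[
y\mapsto U_0(y)+\frac{(x-y)^2}{2t}.
\]
For $0<t\le T$ the minimizers stay in a bounded interval. The solution is therefore bounded and subanalytic in the parameters, $t$ and $x$ together. Theorem~\ref{thm:main} gives the error $C\exp(-c\,r^{1/4})$ uniformly on $(0,T]$, through every formation and merger of shocks.

\subsection{Changing topology and singular mass}

In any dimension, Theorem~\ref{thm:main} applies to densities that are given by analytic formulas on finitely many regions cut out by analytic inequalities in $(\mu,x)$, with all functions analytic near a compact box $\mathcal M\times\Omega$. The regions may split, collide or disappear, and components separated by vacuum may exchange mass. The theorem also applies to the family \eqref{eq:atoms} once any fixed positive fraction of its mass is replaced by the uniform density on $\Omega$.

\section{Conclusion and Discussion}\label{sec:conclusion}

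For bounded subanalytic densities, shocks, vacuum and multimodality do not obstruct rapid approximation by the model \eqref{eq:model}. One reference and one basis give accuracy $\varepsilon$ with rank polylogarithmic in $1/\varepsilon$, even for families whose optimal potentials have algebraic widths. An algebraic barrier does appear for some subanalytic families whose mass is entirely concentrated, and in our example it is caused by the gradient structure.

\paragraph{Limitations and future directions.}
The basis functions oscillate on fine scales and the constants are very large, so the construction is not a practical algorithm. We do not know whether the exponent $1/(2d+2)$ is optimal. In several dimensions, subanalyticity is a hypothesis on the solution, and we do not claim it for general conservation laws.

Our coefficient map involves rounding and is discontinuous in general, so the regression analysis of \cite{YHL} does not apply to it. Some loss of regularity is unavoidable in this generality. If mass $\mu$ is spread on one cube and mass $1-\mu$ on another at positive distance, then $W_2(\rho(\mu),\rho(\mu'))\ge c|\mu-\mu'|^{1/2}$. By \eqref{eq:lip}, any coefficient map with small uniform error $\varepsilon$ then has Lipschitz constant at least $c/\varepsilon$ in an orthonormal signature basis. It remains open whether polylogarithmic rank is compatible with uniformly Lipschitz coefficients for subanalytic entropy solutions that are bounded away from vacuum.

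\begin{thebibliography}{99}
\small

\bibitem{Alberti} G.~Alberti. A Lusin type theorem for gradients. \emph{J. Funct. Anal.} 100, 1991.

\bibitem{Antil} H.~Antil, R.~D\'iaz Mart\'in, I.~V.~Medri, K.~E.~Pas, G.~K.~Rohde, A.~Saxena and S.~Shah. Reduced order modeling of one-dimensional conservative PDEs via the cumulative distribution transform. arXiv:2607.17066, 2026.

\bibitem{BJ} J.~M.~Ball and R.~D.~James. Fine phase mixtures as minimizers of energy. \emph{Arch. Rational Mech. Anal.} 100, 1987.

\bibitem{BM} E.~Bierstone and P.~D.~Milman. Resolution of singularities in Denjoy--Carleman classes. \emph{Selecta Math.} 10, 2004.

\bibitem{BN} G.~Binyamini and D.~Novikov. Complex cellular structures. \emph{Ann. of Math.} 190, 2019.

\bibitem{CM} R.~Cluckers and D.~J.~Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.} 156, 2011.

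\bibitem{ELMV} V.~Ehrlacher, D.~Lombardi, O.~Mula and F.-X.~Vialard. Nonlinear model reduction on metric spaces. Application to one-dimensional conservative PDEs in Wasserstein spaces. \emph{ESAIM Math. Model. Numer. Anal.} 54, 2020.

\bibitem{HPU} J.~S.~Hesthaven, B.~Peherstorfer and B.~Unger. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397, 2026.

\bibitem{KP} D.~Kinderlehrer and P.~Pedregal. Characterizations of Young measures generated by gradients. \emph{Arch. Rational Mech. Anal.} 115, 1991.

\bibitem{KY} D.~E.~Knuth and A.~C.~Yao. The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity}, Academic Press, 1976.

\bibitem{LR} J.-M.~Lion and J.-P.~Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Ann. Inst. Fourier} 47, 1997.

\bibitem{MOPS} C.~Marcati, J.~A.~A.~Opschoor, P.~C.~Petersen and C.~Schwab. Exponential ReLU neural network approximation rates for point and edge singularities. \emph{Found. Comput. Math.} 23, 2023.

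\bibitem{MDC} Q.~M\'erigot, A.~Delalande and F.~Chazal. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. In \emph{AISTATS}, 2020.

\bibitem{Muller} S.~M\"uller. Variational models for microstructure and phase transitions. In \emph{Lecture Notes in Math.} 1713, Springer, 1999.

\bibitem{OR} M.~Ohlberger and S.~Rave. Reduced basis methods: success, limitations and future challenges. In \emph{Proceedings of ALGORITMY}, 2016.

\bibitem{Par} A.~Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ecole Norm. Sup.} 27, 1994.

\bibitem{RPM} D.~Rim, B.~Peherstorfer and K.~T.~Mandli. Manifold approximations via transported subspaces: model reduction for transport-dominated problems. \emph{SIAM J. Sci. Comput.} 45, 2023.

\bibitem{Welper} G.~Welper. Transformed snapshot interpolation. arXiv:1505.01227, 2015.

\bibitem{Yomdin} Y.~Yomdin. Analytic reparametrization of semi-algebraic sets. \emph{J. Complexity} 24, 2008.

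\bibitem{YHL} J.~Yu, J.~Hu, F.~Li, S.~Tong, Y.~Yang and Z.~Shen. Structure-preserving reduced-order modeling via low-rank transport signatures. arXiv:2607.01696, 2026.

\bibitem{ZM} J.~Zech and Y.~Marzouk. Sparse approximation of triangular transports, Part I: the finite-dimensional case. \emph{Constr. Approx.} 55, 2022.

\end{thebibliography}

\end{document}
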